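# What Learned Step Sizes Can Compute Under a Descent Safeguard: Universality Theorems for a Class of Two-block Alternating Minimization Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learned proximal alternating minimization algorithm (LPAM) of Chen, Liu and Zhang accepts a learned step only if it passes a descent test. We ask how far this test restricts the reconstruction map. We freeze the regularizer and vary only the depth, the four step sizes of each phase and the safeguard constants. The sampling operators are orthogonal projections, and the regularizer is analytic, Lipschitz and nondegenerate.

For fully sampled data with a density, we determine all limits in probability of these networks. They are the maps that respect the symmetries of the model and take values in the closure of the set where the objective is below its initial value. Consequently, one schedule makes LPAM converge to the global minimizer of a nonconvex model with probability arbitrarily close to one. For under-sampled data, under further convexity and spanning conditions, a data-consistent map is a limit exactly when it respects the symmetries and does not increase the objective.

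We verify the hypotheses in two-contrast MRI, with masks containing the lowest frequencies, for almost every one-layer convolutional regularizer with at least three channels. The step sizes take both signs and are unbounded. The safeguard constants must be small, depending on the target and the accuracy. No depth bound is given.

## 1 Introduction

Unrolled networks turn the iterations of an optimization method into trainable layers. They are attractive in imaging because they use few parameters and come with a variational model. Training can, however, break the link between the network and the model. Learned optimization algorithms restore the link with a safeguard: a learned step is kept only if it decreases the objective sufficiently.

Chen, Liu and Zhang [1] developed this principle for two blocks of variables. Their algorithm, LPAM, alternates residual steps with learned step sizes and falls back on block coordinate descent when a test fails. They prove subsequential convergence to Clarke stationary points and base the interpretability of the induced LPAM-net on this result. In their application to joint MRI reconstruction, the smoothed objective has the form

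$$
\Phi_d(x_1,x_2)=\tfrac12\|\Pi_1x_1-d_1\|^2+\tfrac12\|\Pi_2x_2-d_2\|^2+R(x_1,x_2). \tag{1}
$$

Here $\Pi_1,\Pi_2$ are orthogonal projections, $d=(d_1,d_2)$ is the pair of zero-filled images, and $R$ is a joint regularizer.

A convergence theorem does not say what a network of finite depth returns, or which stationary point the algorithm selects. We therefore ask: *once the model (1) is fixed and the safeguard is active, which maps from data to images can the network still represent?*

Only four scalars per phase are free, they cannot depend on the data, and every accepted step must descend. One might expect the outputs to stay near ordinary descent paths. We show, in the two settings described in the abstract, that symmetry and decrease of the objective are the only restrictions.

## 2 Related work

### 2.1 Related work on safeguarded learned optimization

Unrolling goes back to Gregor and LeCun [2]. The effect of learning step sizes was studied for sparse coding in [3] and for a quadratic model in [4]. Safeguards for learned convex optimization appear in [5]. For nonconvex reconstruction, the learnable descent algorithm [6] combines smoothing with a descent safeguard. Its two-block successors [7, 1] build on PALM [8].

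The guarantees in [1, 5, 6, 7] concern convergence and complexity. They do not describe the set of maps that pass the tests. The approximation theory of learned iterative networks is surveyed in [9], which notes that universality is to be expected when the update operators are themselves universal approximators. Our update operators contain no trainable function.

### 2.2 Related work on networks with few trainable scalars

Cuchiero, Larsson and Teichmann [10] showed that five fixed vector fields with scalar controls can interpolate finite training sets of any size, and they extended this to random analytic fields. Agrachev and Sarychev [11] obtained uniform approximation under a density assumption on the generated Lie algebra, which they verified for specially chosen fields. Cheng, Li, Lin and Shen [12] showed that interpolation does not imply approximation in general.

These control systems may move forward and backward along each field without any constraint on the trajectory. A safeguard forbids such loops, because no state can be revisited. We know of no earlier universality theorem for a fixed objective under this constraint.

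## 3 Contributions and Organization

Theorem 1 characterizes the maps approximated by LPAM-nets for fully sampled data. Corollary 1 shows that the step sizes also control the limit of the algorithm. Theorem 2 treats under-sampled data and convex regularizers. Theorem 3 verifies the hypotheses for untrained convolutional regularizers.

The proofs rest on three ideas.

(i) The safeguard tests only the total decrease over both blocks. One block can descend slowly while the other, at a much smaller scale, records Taylor coefficients of the coupling. Exchanging the roles gives two registers in which computations can be done and undone, although the objective strictly decreases. This use of registers follows an idea of Ben-Or and Cleve [13].

(ii) Central polynomials [14] and the Stone–Weierstrass theorem show that the registers can be loaded with any continuous descent direction.

(iii) Rejection can serve as a switch. Selected data are given a direction that overshoots, so they wait while the other data move.

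Section 4 defines the network and the assumptions. Section 5 contains the approximation analysis, and Section 6 applies it to MRI. We use the following notation.

1. $\mathbb R^n=\mathbb R^{n_1}\times\mathbb R^{n_2}$, and $\nabla_i$ is the gradient in block $i$.
2. $V_i$ is the range of $\Pi_i$ and $Z_i$ is its kernel. We also regard them as subspaces of $\mathbb R^n$.
3. $V=V_1\times V_2$ and $Z=Z_1\times Z_2$, with orthogonal projections $\Pi$ and $\Pi^\perp$.
4. $\mu$ is an absolutely continuous probability measure on $V$, the law of the datum $d$.

## 4 The LPAM-net with a Fixed Regularizer

We hold the smoothing parameter fixed. For the model (1), the iteration of [1] is then the following.

**Algorithm 1.** Set $x^0=d$. For $k=0,\dots,K-1$:

1. Compute $z_1=x_1^k-\alpha_k(\Pi_1x_1^k-d_1)$ and $u_1=z_1-\tau_k\nabla_1R(z_1,x_2^k)$.
2. Compute $z_2=x_2^k-\beta_k(\Pi_2x_2^k-d_2)$ and $u_2=z_2-\gamma_k\nabla_2R(u_1,z_2)$.
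3. Set $x^{k+1}=u$ if
$$
\Phi_d(u)-\Phi_d(x^k)\le-a\|u-x^k\|^2
\quad\text{and}\quad
a\|\nabla\Phi_d(x^k)\|\le\|u_1-x_1^k\|+\|u_2-x_2^k\|. \tag{2}
$$
4. Otherwise compute $v_1=x_1^k-\bar\alpha\nabla_1\Phi_d(x^k)$ and $v_2=x_2^k-\bar\beta\nabla_2\Phi_d(v_1,x_2^k)$. Shrink $(\bar\alpha,\bar\beta)$ by a fixed factor until $\Phi_d(v)-\Phi_d(x^k)\le-\delta_0\|v-x^k\|^2$, where $\delta_0\in(0,1)$ is fixed. Set $x^{k+1}=v$.

An *LPAM-net* is the map $d\mapsto x^K$ given by a depth $K$, real step sizes $\alpha_k,\beta_k,\tau_k,\gamma_k$, and constants $a>0$ and $\bar\alpha,\bar\beta\in(0,1)$. None of these depends on $d$. The convergence argument of [1] permits all these choices, since it uses the learned step only through (2).

We make two standing assumptions.

- **(A1)** $R$ is real analytic on $\mathbb R^n$, $\nabla R$ is bounded, and $\dim V_i\ge2$ for $i=1,2$.
- **(A2)** $G$ is a finite group of block-diagonal orthogonal maps that commute with $\Pi$ and leave $R$ invariant.

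A map $T:V\to\mathbb R^n$ is *equivariant* if $T(\Gamma d)=\Gamma T(d)$ for all $\Gamma\in G$. Every LPAM-net is equivariant.

For $w\in\mathbb R^n$, define the coupling maps $p_w:V_2\to V_1$ and $q_w:V_1\to V_2$ by

$$
p_w(y_2)=\Pi_1\nabla_1R(w_1,w_2+y_2),\qquad q_w(y_1)=\Pi_2\nabla_2R(w_1+y_1,w_2).
$$

Put $g(w)=\Pi\nabla R(w)$, so that $g_1(w)=p_w(0)$ and $g_2(w)=q_w(0)$. For $y\in V$ put

$$
E(w,y)=\tfrac12\|y\|^2+R(w+y).
$$

We require an analytic function $\Delta$ on $\mathbb R^n$, not identically zero on $V$, such that the following conditions hold on $\Omega=\{\Delta\ne0\}$. Almost every $d\in V$ then lies in $\Omega$.

- **(N1)** For $w\in\Omega$, both $g_1(w)$ and $g_2(w)$ are nonzero. As $y_i$ ranges over $V_i$, the products $Dp_w(y_2)Dq_w(y_1)$ generate the algebra $\operatorname{End}(V_1)$, and the products in the opposite order generate $\operatorname{End}(V_2)$.
- **(N2)** Let $w,w'\in\Omega$ with $w'\notin Gw$. If subspaces $W_i\subset V_i\times V_i$ satisfy $(p_w\times p_{w'})(W_2)\subset W_1$ and $(q_w\times q_{w'})(W_1)\subset W_2$, then $W_i=V_i\times V_i$ for $i=1,2$.

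For under-sampled data we use one more condition.

- **(N3)** $R$ is coercive, its Hessian is positive definite everywhere, and $\dim Z_i\ge2$ for $i=1,2$. Whenever $g_i(w)\ne0$ and $U$ is a neighborhood of $0$ in $V_i$, the vectors $\Pi^\perp\nabla_iR(w+b)$ with $b\in U$ and $E(w,b)=E(w,0)$ span $Z_i$.

Roughly, (N1) says that the coupling mixes all measured directions, and (N2) says that it distinguishes points not related by symmetry. Condition (N3) lets the measured directions influence all the unmeasured ones.

## 5 Approximation Analysis

**Definition 1.** A Borel map $T:V\to\mathbb R^n$ is *approximable* if some sequence of LPAM-nets converges to $T$ in $\mu$-probability.

Let $S_d$ be the closure of $\{x:\Phi_d(x)<\Phi_d(d)\}$.

**Theorem 1.** *Assume (A1), (A2), (N1), (N2) and $V=\mathbb R^n$. A Borel map $T$ is approximable if and only if it agrees $\mu$-almost everywhere with an equivariant Borel map and $T(d)\in S_d$ for $\mu$-almost every $d$.*

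**Theorem 2.** *Assume (A1), (A2) and (N1)–(N3). An equivariant Borel map $T$ is approximable if, for $\mu$-almost every $d$,*

$$
\Phi_d(T(d))\le R\big(d+\Pi^\perp T(d)\big)\le R(d). \tag{3}
$$

*In particular, let $T$ be a Borel map that is data-consistent, meaning $\Pi T(d)=d$. Then $T$ is approximable if and only if it agrees $\mu$-almost everywhere with an equivariant Borel map and $R(T(d))\le R(d)$ for $\mu$-almost every $d$.*

**Corollary 1.** *In the setting of Theorem 1, let $T$ be equivariant and Borel. Suppose that, for $\mu$-almost every $d$, the point $T(d)$ is a strict local minimizer of $\Phi_d$ with $\Phi_d(T(d))<\Phi_d(d)$. For every $\delta>0$ there are safeguard constants and an infinite step size schedule such that*

$$
\mu\{d:\ x^k\to T(d)\}\ge1-\delta.
$$

*The global minimizer of $\Phi_d$ is unique for almost every $d$ and is an admissible choice of $T$.*

**Remark 1.** A step satisfying (2) lowers the objective by at least $a^3\|\nabla\Phi_d(x^k)\|^2/2$. Our constructions use many very short steps, so $a$ is chosen after the step sizes. The same is true of $\bar\alpha$ and $\bar\beta$. The theorems concern the whole family of networks allowed by Algorithm 1, and they do not assert universality for fixed safeguard constants.

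### 5.1 Reduction to strict descent

We describe an iterate $x$ and its datum $d$ by the *state* $(w,y)$, where

$$
w=d+\Pi^\perp x,\qquad y=\Pi x-d.
$$

Then $x=w+y$, $d=\Pi w$ and $\Phi_d(x)=E(w,y)$. The data steps leave $w$ unchanged and multiply $y_1$ and $y_2$ by $c_1=1-\alpha$ and $c_2=1-\beta$. We specify a phase by $(c_1,c_2;\tau,\gamma)$ and call it a *scaling* if $\tau=\gamma=0$.

A finite list of phases defines a *run*, in which each candidate is taken if it lowers $E$ and is skipped otherwise. The run is *strict* on a compact set $C$ of states if, starting from any state in $C$, no candidate has the same value of $E$ as the current state. A continuous map from $C$ to the state space is *realizable* if it is a uniform limit of runs that are strict on $C$.

**Lemma 1.** *If $\Psi$ is realizable on $C$ and $\Psi'$ is realizable on $\Psi(C)$, then $\Psi'\circ\Psi$ is realizable on $C$. Moreover, Algorithm 1 with the step sizes of a strict run converges to that run, uniformly over initial states in $C$, as $a,\bar\alpha,\bar\beta\to0$.*

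**Proof of Lemma 1.** At each phase of a strict run, the current states form two compact sets. On the first, the candidate lowers $E$ by at least a positive constant. On the second, it raises $E$ by at least a positive constant. This persists on neighborhoods, so the run is strict and continuous near $C$. To approximate a composition, choose the second run first and then approximate $\Psi$ closely enough.

Near the first compact set, the candidate's displacement is bounded above and bounded away from zero. Hence (2) holds for small $a$. Near the second set, (2) fails and the fallback step has length $O(\bar\alpha+\bar\beta)$. Induction over the phases proves the last assertion. $\square$

### 5.2 Computing while descending

Fix a compact set $X\subset\Omega$ with at least two points, no two of which lie in the same $G$-orbit. Inequalities between functions are understood at every point of $X$.

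**Definition 2.** A function $b\in C(X,V)$ is *loadable* if, for every tolerance $\delta>0$, there are $s\in(0,\delta)$ and a list of phases with the following property. Starting from $(w,0)$, for any $w\in X$, every phase strictly lowers $E$, and the final state $(w',y')$ satisfies

$$
\|w'-w\|<\delta,\qquad\|y'/s-b(w)\|<\delta.
$$

Uniform limits of loadable functions are loadable. The function $-g$ is loadable, by the single phase $(1,1;s,s)$.

Let $p_w^{(j)}$ be the homogeneous term of degree $j$ in the Taylor series of $p_w$ at $0$. We write $p^{(j)}(b_2)$ for the function $w\mapsto p_w^{(j)}(b_2(w))$, and use the same notation for $q$. Thus $p^{(0)}=g_1$ and $q^{(0)}=g_2$.

**Lemma 2.** *Let $b$ be loadable with $\langle g_2,b_2\rangle<0$. For real numbers $c,\lambda_0,\dots,\lambda_J$, put*

$$
b'=\Big(cb_1+\sum_{j=0}^J\lambda_jp^{(j)}(b_2),\ b_2\Big).
$$

*If $\langle g,b'\rangle<0$, then $b'$ is loadable. The same holds with the blocks exchanged.*

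**Proof of Lemma 2.** Let $t>0$ be small and put $\kappa=t^{2J+2}$. All estimates below are uniform on $X$ as $t\to0$.

Load $b$ with tolerance $t^2$. The state is then $(w',s\tilde b)$, where $s<t^2$, $w'=w+O(t^2)$ and $\tilde b=b(w)+O(t^2)$. Apply the scaling that changes $y$ to $(c\kappa\tilde b_1,t\tilde b_2)$.

The Vandermonde system

$$
\sum_{l=1}^{J+1}\omega_l(lt)^j=\lambda_j,\qquad j=0,\dots,J,
$$

has a solution with $\omega_l=O(t^{-J})$. For $l=1,\dots,J+1$, apply the phase

$$
\big(1,\ (l+1)/l;\ -\kappa\omega_l,\ 0\big).
$$

Throughout these phases $x_1=w_1'+O(t^{J+2})$. During the gradient step of phase $l$ we have $x_2=w_2'+lt\tilde b_2$. That step therefore adds to $y_1$ the vector

$$
\kappa\omega_l\Big(\sum_{j=0}^J(lt)^jp_{w'}^{(j)}(\tilde b_2)+O(t^{J+1})\Big).
$$

Summing over $l$ gives $y_1=\kappa(b_1'(w)+O(t))$ and $y_2=(J+2)t\tilde b_2$. A last scaling produces $y=\sqrt t\,(b'(w)+O(t))$. The first component of the state remains within $O(t^2)$ of $w$.

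It remains to check descent. After loading $b$, we have $E=R(w)+O(t^2)$. After the first scaling ($l=0$) and after phase $l$,

$$
E=R(w)+(l+1)t\langle g_2,b_2\rangle+O(t^2).
$$

After the last scaling,

$$
E=R(w)+\sqrt t\,\langle g,b'\rangle+O(t).
$$

These values strictly decrease when $t$ is small.

With the blocks exchanged, the scaling of block 1 precedes the gradient step in block 2 within a phase. The proof is the same, with nodes $(l+1)t$ in place of $lt$. $\square$

**Proposition 1.** *Under (A1), (A2), (N1) and (N2), every $b\in C(X,V)$ with $\langle g,b\rangle<0$ is loadable.*

**Proof of Proposition 1.**

**Step one: Removing the sign restrictions.** Call $b$ *admissible* if $\langle g_i,b_i\rangle<0$ for both $i$. For any $b\in C(X,V)$, the shifted function

$$
(b_1-M_1g_1,\ b_2-M_2g_2)
$$

is admissible when $M_1$ and $M_2$ are large. If one admissible shift is loadable, then all are: change $M_1$ and then $M_2$ by Lemma 2 with $J=0$.

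Let $\mathcal L$ be the set of functions whose admissible shifts are loadable. It contains $0$ and is closed under uniform limits. We claim that, for all real $c,\lambda$ and all $j\ge0$,

$$
b\in\mathcal L\quad\Longrightarrow\quad\big(cb_1+\lambda p^{(j)}(b_2),\ b_2\big)\in\mathcal L. \tag{4}
$$

Apply Lemma 2 to an admissible shift of $b$, and use the coefficient of $p^{(0)}=g_1$ to make the result admissible. For every large $M$, this gives

$$
\big(cb_1+\lambda p^{(j)}(b_2-Mg_2),\ b_2\big)\in\mathcal L.
$$

The function $p^{(j)}(b_2-Mg_2)$ is a polynomial of degree at most $j$ in $M$. Its value at $M=0$ is a linear combination, with constant coefficients, of its values at $j+1$ large values of $M$. Applying the last operation $j+1$ times, with $c=1$ after the first time, proves (4). The symmetric statement holds for $q$.

**Step two: Two invariant subspaces.** Define

$$
\mathcal M_i=\{h\in C(X,V_i):\ \mathcal L+h\subset\mathcal L\}.
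$$

These sets are closed under sums and uniform limits. By (4), each block can be scaled before and after an addition, so they are linear subspaces.

Let $h\in\mathcal M_2$, $b\in\mathcal L$ and $\eta\ne0$. Multiply the second block by $\eta$, add $h$, apply (4), subtract $h$, and divide the second block by $\eta$. The result is

$$
\big(b_1+p^{(j)}(h+\eta b_2),\ b_2\big)\in\mathcal L.
$$

Letting $\eta\to0$, and arguing symmetrically, we obtain

$$
p^{(j)}(\mathcal M_2)\subset\mathcal M_1,\qquad q^{(j)}(\mathcal M_1)\subset\mathcal M_2\qquad(j\ge0). \tag{5}
$$

**Step three: The subspaces contain every continuous function.** Fix distinct $w,w'\in X$, and put

$$
W_i=\{(h(w),h(w')):h\in\mathcal M_i\}.
$$

For $(y,y')\in W_2$, consider the analytic curve $t\mapsto(p_w(ty),p_{w'}(ty'))$. By (5), all its Taylor coefficients at $0$ lie in $W_1$, so the whole curve does. The same holds for $q$. Hence (N2) gives

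$$
W_i=V_i\times V_i. \tag{6}
$$

Let $\mathcal A$ be the closed unital algebra of all $B\in C(X,\operatorname{End}(V_1))$ with $B\mathcal M_1\subset\mathcal M_1$. Taking difference quotients in (5) shows that $\mathcal A$ contains

$$
Dp^{(j)}(h)\,Dq^{(l)}(h'),\qquad h\in\mathcal M_2,\quad h'\in\mathcal M_1,\quad j,l\ge1. \tag{7}
$$

By analyticity, the matrices $Dp_w^{(j)}(y)$ span the same space as the matrices $Dp_w(y)$, and likewise for $q$. Thus (6) and (N1) show that the values of $\mathcal A$ at $w$ fill $\operatorname{End}(V_1)$.

The single product with $j=l=1$ generates a commutative algebra. Since $\dim V_1\ge2$, some product (7) with $j+l\ge3$ is nonzero at $w$. By (6) we may also arrange $h(w')=h'(w')=0$, so that this product vanishes at $w'$. Consequently,

$$
\{B(w):B\in\mathcal A,\ B(w')=0\}
$$

is a nonzero two-sided ideal of $\operatorname{End}(V_1)$, and therefore equals it.

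Formanek's theorem [14] states that, for each $r$, there is a polynomial in noncommuting variables with zero constant term whose values on real $r\times r$ matrices are scalar matrices, not all zero. Substitute into it suitable elements of $\mathcal A$ that vanish at $w'$. We obtain a scalar function in $\mathcal A$ that vanishes at $w'$ but not at $w$.

The scalar functions in $\mathcal A$ thus separate points. By the Stone–Weierstrass theorem, $\mathcal M_1$ is a module over $C(X,\mathbb R)$. Its values at each point fill $V_1$, so a partition of unity gives $\mathcal M_1=C(X,V_1)$. Likewise $\mathcal M_2=C(X,V_2)$. Hence $\mathcal L=C(X,V)$, and every admissible function is loadable.

**Step four: General descent directions.** Suppose $\langle g,b\rangle<0$. Choose $M>0$ such that $-b-Mg$ is admissible, and load this function with tolerance $t^2$ and scale $s$. Apply the phase $(-t/s,-t/s;tM,tM)$.

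The resulting state is $(w+O(t),\,t(b(w)+O(t)))$. This phase changes $E$ by

$$
t\langle g,b\rangle-tM\|\Pi^\perp\nabla R(w)\|^2+O(t^2),
$$

which is negative for small $t$. So $b$ is loadable. $\square$

### 5.3 One schedule for many data

For $w\in\mathbb R^n$ and parameters $(b,\tau,\gamma)\in V\times\mathbb R^2$, define

$$
\begin{aligned}
u_1&=w_1+b_1-\tau\nabla_1R(w_1+b_1,w_2),\\
u_2&=w_2+b_2-\gamma\nabla_2R(u_1,w_2+b_2),\\
w^+&=\Pi w+\Pi^\perp u.
\end{aligned} \tag{8}
$$

The point $u$ is the limit, as $s\to0$, of the candidate that the phase $(1/s,1/s;\tau,\gamma)$ produces from the state $(w,sb)$. With $d=\Pi w$, we call $w\to w^+$ a *move* if

$$
\langle g(w),b\rangle<0,\qquad R(w^+)<\Phi_d(u)<R(w). \tag{9}
$$

A *route* from $d$ consists of a chain of moves $d=w^0\to\dots\to w^r$ with $r\ge0$ and all $w^l\in\Omega$, together with a final vector $b\in V$ such that

$$
\langle g(w^r),b\rangle\ne0,\qquad\Phi_d(w^r+b)<R(w^r).
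$$

Its *endpoint* is $w^r+b$. The parameters of a route may be tailored to $d$. The next proposition replaces them by a common schedule.

For an equivariant target, the error of an LPAM-net is constant on $G$-orbits, and so are the conditions on $T(d)$ in Theorems 1 and 2. In proving sufficiency, we may therefore replace $\mu$ by its image under the map that sends $d$ to the lexicographically smallest point of $Gd$. This image is absolutely continuous and is carried by a Borel set that meets each orbit once.

**Proposition 2.** *Assume (A1), (A2), (N1) and (N2), and let $\mu$ be carried by such a set. Suppose that $T$ is Borel and that, for $\mu$-almost every $d$, $T(d)$ is a limit of endpoints of routes from $d$. Then $T$ is approximable, by networks with arbitrarily small $\bar\alpha,\bar\beta$.*

**Proof of Proposition 2.** Fix $\delta\in(0,1)$. The parameters of a route from $d$ also define a route from each nearby datum, and its endpoint varies continuously.

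By Lusin's theorem, a finite covering and inner regularity, there are disjoint compact sets $F_1,\dots,F_N$ with the following properties:

- Their union $F$ has measure greater than $1-\delta$ and meets each orbit at most once.
- On each $F_j$, one list of parameters defines routes that end at distance less than $\delta$ from $T(d)$.

We execute the moves for $F_1$, then those for $F_2$, and so on. At each stage the intended states are $(w(d),0)$, where $w:F\to\Omega$ is continuous and $\Pi w(d)=d$. Since $G$ commutes with $\Pi$, Proposition 1 applies to $X=w(F)$.

Consider a move with parameters $(b,\tau,\gamma)$ for $F_j$. Load the function equal to $b$ over $F_j$ and to $-Mg$ over $F\setminus F_j$. Choose $M$ so large that, over $F\setminus F_j$, the point $u$ in (8) with vector $-Mg$ has $\Phi_d(u)>R(w)$. This is possible because $R$ is Lipschitz and the data term is quadratic.

Let $s$ be the scale of this load, and append the two phases

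$$
(1/s,1/s;\tau,\gamma),\qquad(0,0;0,0).
$$

For small tolerance, both phases lower $E$ on $F_j$, by (9). On $F\setminus F_j$, the first candidate raises $E$ by the choice of $M$. The second also raises $E$, because it erases a small descent displacement. Thus the map that performs the move on $F_j$ and fixes all other states is realizable.

After all moves, let $b$ be the piecewise constant final vector. Split $F$ into compact sets $F^-$ and $F^+$ according to the sign of $\langle g,b\rangle$. Choose $M>0$ with $E(w,-Mb)>E(w,0)$ over $F^+$. Load $b$ over $F^-$ and $-Mb$ over $F^+$, at scale $s$. Append two scalings of both blocks, with factors $1/s$ and $-1/(sM)$.

Over $F^-$, the first scaling is accepted and reaches approximately $(w,b)$. The second is rejected, since its candidate has $\|y\|\to\infty$ as the tolerance tends to zero. Over $F^+$, the first is rejected, and the second is accepted and reaches approximately $(w,b)$. All comparisons are strict.

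By Lemma 1, the map from $(d,0)$ to the endpoint state is realizable on $F$. Hence an LPAM-net with sufficiently small safeguard constants is within $2\delta$ of $T$ on $F$. $\square$

**Proof of Theorem 1.** Suppose LPAM-nets converge to $T$ in probability, and pass to an almost everywhere convergent subsequence. Its set of convergence is $G$-invariant. Its limit, extended by zero, is therefore equivariant and Borel.

Each output either equals $d$ or has strictly smaller objective. For $d\in\Omega$ we have $\nabla\Phi_d(d)\ne0$, so $d\in S_d$. Hence $T(d)\in S_d$ for $\mu$-almost every $d$. This part of the proof does not use $V=\mathbb R^n$.

Conversely, let $V=\mathbb R^n$ and $d\in\Omega$. The points $d+b$ with $\Phi_d(d+b)<\Phi_d(d)$ and $\langle g(d),b\rangle\ne0$ are dense in $S_d$. They are endpoints of routes with no moves, so Proposition 2 applies. $\square$

**Proof of Corollary 1.** Take LPAM-nets that converge to $T$ $\mu$-almost everywhere, with $\bar\alpha,\bar\beta\to0$. Extend each schedule by zero learned step sizes. All later candidates fail (2) at nonstationary points, so the algorithm continues with fallback steps.

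Fix a datum at which the nets converge and $T(d)$ is a strict local minimizer. By the Łojasiewicz inequality, nearby critical points have the same value, so $T(d)$ is an isolated critical point. Choose $r>0$ such that $T(d)$ is the only minimizer and the only critical point in the closed ball of radius $r$ around it.

For all sufficiently late nets in the sequence, three things hold:

- The output lies in the ball of radius $r/2$.
- Its objective is below the minimum of $\Phi_d$ on the annulus $r/2\le\|x-T(d)\|\le r$.
- Fallback steps from the smaller ball have length less than $r/2$.

By monotonicity, the iterates stay in the smaller ball. There the backtracked step sizes are bounded below, so sufficient decrease gives $\nabla\Phi_d(x^k)\to0$. Thus $x^k\to T(d)$. By Fatou's lemma, the probability of this event tends to one along the sequence of nets.

Finally, the function

$$
d\mapsto\min_x\big(\tfrac12\|x\|^2+R(x)-\langle d,x\rangle\big)
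$$

is finite and concave, and every minimizer $x$ supplies a supergradient $-x$. So the minimizer is unique wherever this function is differentiable, which is almost everywhere. Extended by zero, it defines an equivariant Borel map. Its objective is below $\Phi_d(d)$ when $d\in\Omega$. $\square$

### 5.4 Moving in the unmeasured directions

Assume (N3), and put $m(w)=\Pi^\perp\nabla R(w)$. Call $w$ *regular* if $g_1(w),g_2(w),m_1(w),m_2(w)$ are all nonzero. For $d\in V\cap\Omega$, let $\mathcal R_d\subset d+Z$ be the closure of the set of points reached from $d$ by chains of moves inside $\Omega$.

**Lemma 3.** *For almost every $d\in V$,*

$$
\mathcal R_d=\{w\in d+Z:\ R(w)\le R(d)\}.
$$

**Proof of Lemma 3.** Only the inclusion of the sublevel set in $\mathcal R_d$ needs proof. We use exterior normals, in the manner of Bony [15].

**Step one: Invariance.** Suppose $w\in\mathcal R_d$ and $w\to w^+$ is a move. Its parameters also define a move from every nearby reachable point $w'\in\Omega$. The value of $\Delta$ at the end of this move is analytic in $(b,\tau,\gamma)$, and equals $\Delta(w')\ne0$ when $\tau=\gamma=0$. An arbitrarily small change of parameters therefore makes the move end in $\Omega$. Hence $w^+\in\mathcal R_d$.

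**Step two: Available directions.** Let $w\in\mathcal R_d$ be regular, and put

$$
\Sigma=\{b\in V:E(w,b)=E(w,0)\},
$$

$$
P_1(b)=\Pi^\perp\nabla_1R(w_1+b_1,w_2),\qquad P_2(b)=\Pi^\perp\nabla_2R(w+b).
$$

Take $b\in\Sigma\setminus\{0\}$ and real $\tau,\gamma$ such that $v=-(\tau P_1(b),\gamma P_2(b))$ satisfies $\langle m(w),v\rangle<0$. Use the parameters $(\theta b,h\tau,h\gamma)$ in (8). As $h\downarrow0$ and $\theta\to1$,

$$
w^+=w+h(v+o(1)),
$$

so that $R(w^+)<R(w)$.

By strict convexity, $\langle g(w),b\rangle<0$, and $E(w,\theta b)-E(w,0)$ changes sign at $\theta=1$. The intermediate value theorem therefore gives $\theta(h)\to1$ with

$$
\Phi_d(u)=\tfrac12\big(R(w)+R(w^+)\big).
$$

These parameters define moves. By Step one, $\mathcal R_d$ contains points of the form $w+hv+o(h)$.

**Step three: Exterior normals.** Suppose also that $w$ is a nearest point of $\mathcal R_d$ to $w+\zeta$, where $\zeta\in Z$. Then $\langle\zeta,v\rangle\le0$ for every direction $v$ from Step two.

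For small $b$, both numbers $\langle m_i(w),P_i(b)\rangle$ are positive. Comparing the two linear functions $\langle\zeta,v\rangle$ and $\langle m(w),v\rangle$ of $(\tau,\gamma)$, we find $\lambda(b)\ge0$ with

$$
\langle\zeta_i,P_i(b)\rangle=\lambda(b)\langle m_i(w),P_i(b)\rangle,\qquad i=1,2. \tag{10}
$$

This holds for all small $b\in\Sigma$, including $b=0$ by continuity.

The first equation shows that $\lambda(b)$ depends only on $b_1$. Taking $b_1=0$ in the second equation and using (N3) gives $\zeta_2=\lambda(0)m_2(w)$. The second equation now gives $\lambda(b)=\lambda(0)$ for all small $b\in\Sigma$.

Since $g_2(w)\ne0$, every small $b_1\in V_1$ is the first component of a small $b\in\Sigma$. The first equation and (N3) then give $\zeta_1=\lambda(0)m_1(w)$. Thus $\zeta$ is a nonnegative multiple of $m(w)$.

**Step four: Following descending paths.** Let $\chi:[0,1]\to d+Z$ be a $C^1$ path of regular points with $\chi(0)=d$ and $(R\circ\chi)'<0$. Choose $r>0$ such that, for every $t$, each $w$ within $r$ of $\chi(t)$ is regular and satisfies $\langle m(w),\chi'(t)\rangle<0$.

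Put $\varphi(t)=\operatorname{dist}(\chi(t),\mathcal R_d)$. Suppose $t<1$ and $0<\varphi(t)<r$, and let $w$ be a nearest point. By Step three, $\chi(t)-w$ is a positive multiple of $m(w)$. Therefore, for small $h>0$,

$$
\varphi(t+h)\le\|\chi(t+h)-w\|<\varphi(t).
$$

If $\varphi(t_1)>0$, choose a level in $(0,\min\{r,\varphi(t_1)\})$. The last time before $t_1$ at which $\varphi$ takes this value contradicts the inequality. Hence the whole path lies in $\mathcal R_d$.

**Step five: Existence of the paths.** The Hessian of $R$ is invertible. So each of the zero sets of $g_1,g_2,m_1,m_2$ is a submanifold of codimension at least two. By Sard's theorem, for almost every $d$ their intersections with $d+Z$ have codimension at least two in $d+Z$.

Almost every $d$ is also regular. Indeed, (N1), and (N3) at a point of $V\cap\Omega$, show that none of the four analytic maps vanishes identically on $V$.

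Fix such a $d\in\Omega$, and let $w_0$ minimize $R$ on $d+Z$. The map

$$
w\mapsto\Big(R(w),\ \frac{w-w_0}{\|w-w_0\|}\Big)
$$

is a diffeomorphism from $(d+Z)\setminus\{w_0\}$ onto the product of $(R(w_0),\infty)$ and a connected sphere. So $d$ can be joined to any $w^*\ne w_0$ in $d+Z$ with $R(w^*)<R(d)$ by a smooth path $\chi$ with $(R\circ\chi)'<0$.

For almost every small $\zeta\in Z$, the path $\chi(t)+t\zeta$ still descends and, by a dimension count, contains only regular points. Step four gives $w^*+\zeta\in\mathcal R_d$. These points are dense in the sublevel set, and $\mathcal R_d$ is closed. $\square$

**Proof of Theorem 2.** Put $w^*=d+\Pi^\perp T(d)$ and $b^*=T(d)-w^*$. By (3) and Lemma 3, for $\mu$-almost every $d$ there are chains of moves in $\Omega$ that end at points $w$ arbitrarily close to $w^*$.

If $b^*\ne0$, strict convexity and (3) give $E(w^*,\theta b^*)<E(w^*,0)$ for $0<\theta<1$. This inequality persists for $w$ near $w^*$, and convexity then gives $\langle g(w),b^*\rangle<0$. So $\theta b^*$ completes a route. If $b^*=0$, use a small positive multiple of $-g(w)$ instead.

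In both cases $T(d)$ is a limit of endpoints, and Proposition 2 applies. For a data-consistent map, (3) reduces to $R(T(d))\le R(d)$. The necessity of this condition and of equivariance was shown in the proof of Theorem 1. $\square$

## 6 Application to Joint MRI Reconstruction

### 6.1 The model and the feature extractor

Let $x_1,x_2$ be real images on the periodic grid $\mathbb T=\mathbb Z_{N_1}\times\mathbb Z_{N_2}$, with $N_1,N_2\ge3$. Let $\Pi_i$ retain the Fourier coefficients in a mask that is symmetric about the origin and contains $(0,0)$, $(1,0)$ and $(0,1)$. The two masks may differ. Each $V_i$ then contains the constant images, separates pixels, and has dimension at least five.

Take $L$ filters $\theta_c=(\theta_{c,1},\theta_{c,2})$ of size $3\times3\times2$, nonzero weights $\nu_c$, and $\epsilon>0$. Define

$$
\xi_{c,t}(x)=\sum_{i=1}^2\ \sum_{e\in\{-1,0,1\}^2}\theta_{c,i}(e)\,x_i(t+e),
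\qquad
R(x)=\sum_{c=1}^L\sum_{t\in\mathbb T}\nu_c\sqrt{\epsilon^2+\xi_{c,t}(x)^2}. \tag{11}
$$

This is a joint regularizer of Fields-of-Experts type [16]. For positive weights it is a smoothed weighted $\ell_1$ norm of the features. Let $G$ be generated by $x\mapsto-x$ and the simultaneous translations of both images.

**Theorem 3.** *Let $L\ge3$. For Lebesgue-almost every filter bank $\theta$, all nonzero weights and every $\epsilon>0$, the model (11) satisfies (A1), (A2), (N1) and (N2). If the weights are positive and each mask omits at least two frequencies, it also satisfies (N3).*

Thus, with filters drawn from any density and never trained, Theorem 1 and Corollary 1 apply almost surely to joint denoising. With positive weights, Theorem 2 applies almost surely to under-sampled reconstruction.

### 6.2 Verification of the assumptions

Write $j=(c,t)$, $\nu_j=\nu_c$ and $\xi_j(x)=\langle k_j,x\rangle$. Let $\phi_j\in V_1$ and $\psi_j\in V_2$ be the projections of $k_j$. With $\sigma(s)=s/\sqrt{\epsilon^2+s^2}$, we have

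$$
\begin{aligned}
p_w(y)&=\sum_j\nu_j\,\sigma\big(\xi_j(w)+\langle\psi_j,y\rangle\big)\,\phi_j,\\
q_w(y)&=\sum_j\nu_j\,\sigma\big(\xi_j(w)+\langle\phi_j,y\rangle\big)\,\psi_j.
\end{aligned} \tag{12}
$$

We need an independence lemma of a kind familiar from the identifiability of neural networks [17].

**Lemma 4.** *Let $\ell_1,\dots,\ell_r$ be nonconstant affine functions on a finite-dimensional real vector space, with $\ell_j\ne\pm\ell_l$ for $j\ne l$. Then $1,\sigma\circ\ell_1,\dots,\sigma\circ\ell_r$ are linearly independent. So are $\sigma'\circ\ell_1,\dots,\sigma'\circ\ell_r$.*

**Proof of Lemma 4.** Restrict to a generic line through the origin, where $\ell_j(t)=a_j+b_jt$ with $b_j\ne0$. The singular points

$$
t_j=-a_j/b_j+\mathrm i\epsilon/|b_j|
$$

are distinct. In a nontrivial linear relation, choose a nonconstant term with nonzero coefficient whose $t_j$ has the smallest imaginary part. Continue the relation analytically to the strip below $t_j$, and approach $t_j$ vertically. This term is unbounded and all other terms remain bounded, a contradiction. $\square$

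**Proof of Theorem 3.** Conditions (A1) and (A2) are immediate.

**Step one: Generic properties of the filters.** We claim that the following hold for almost every $\theta$.

1. The $k_j$ span $\mathbb R^n$.
2. The $\phi_j$ are pairwise linearly independent, and so are the $\psi_j$.
3. The graph that joins $j$ and $l$ when $\langle\phi_j,\phi_l\rangle\ne0$ is connected.
4. If a signed permutation $S$ of the features satisfies $S\xi(V)\subset\xi(\mathbb R^n)$, then $S\xi=\xi\circ\Gamma$ for some $\Gamma\in G$.

Property 1 holds when two channels read $x_1$ and $x_2$ directly. Hence it holds outside the zero set of a nonzero polynomial.

For Property 2, the Fourier coefficients of each $\theta_{c,i}$ at the three prescribed frequencies are generically nonzero. The ratios $|\hat\theta_{c,i}(1,0)/\hat\theta_{c,i}(0,0)|$ are generically distinct across channels. Two proportional vectors must therefore belong to the same channel. The zero frequency forces the factor to be one, and the other two frequencies force the pixels to coincide.

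For Property 3, let $c\ne c'$ and $t'-t\in\{(0,0),(1,0),(0,1)\}$. The polynomial $\langle\phi_{c,t},\phi_{c',t'}\rangle$ in $\theta$ is nonzero when both features read the same pixel of $x_1$. So all these edges are generically present, and they connect the graph.

For Property 4, fix one of the finitely many $S$. Under Property 1, the inclusion is a rank condition given by polynomial equations in $\theta$. It either fails almost everywhere or holds for every $\theta$ with Property 1. Assume the latter.

Let channel $c$ read $x_1$, let channel $c'$ read $x_2$, and set the other filters to zero. Applying the inclusion to $(\mathbf 1,0)$ shows that $S$ maps channel $c$ into channels $c$ and $c'$. Since $c'$ is arbitrary and $L\ge3$, $S$ preserves each channel. Write $S_c$ for its restriction to channel $c$.

Now let a third channel $c''$ read $\mathsf T_ex_1$, where $(\mathsf T_ex)(t)=x(t+e)$ and $e\in\{(0,0),(1,0),(0,1)\}$. The inclusion gives

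$$
S_{c''}\mathsf T_ex=\mathsf T_eS_cx\qquad(x\in V_1).
$$

Hence all the $S_c$ agree on $V_1$ and commute there with translations. Writing $(S_cx)(t)=s(t)x(\pi(t))$, we obtain

$$
s(t)x(\pi(t))=s(0)x(\pi(0)+t)\qquad(x\in V_1).
$$

Since $V_1$ contains the constants and separates pixels, all the $S_c$ equal one signed translation. This proves Property 4.

**Step two: The set $\Omega$.** Fix such filters and set

$$
\Delta(w)=\|g_1(w)\|^2\|g_2(w)\|^2
\prod_{j<l}\big(\xi_j(w)^2-\xi_l(w)^2\big)
\prod_S\operatorname{dist}\big(S\xi(w),\xi(\mathbb R^n)\big)^2.
$$

The last product runs over the signed permutations with $S\xi(V)\not\subset\xi(\mathbb R^n)$. Every factor is analytic. None vanishes identically on $V$, by Lemma 4, Property 2 and the choice of these $S$.

For $w\in\Omega$, the numbers $|\xi_j(w)|$ are distinct. If $w,w'\in\Omega$ give the same set of numbers, then $\xi(w')=S\xi(w)$ for some signed permutation $S$. This $S$ cannot occur in the last product. Properties 4 and 1 therefore give $w'\in Gw$.

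**Step three: Verification of (N1).** By (12) and Lemma 4, the span of the matrices $Dp_w(y)$ contains each $\phi_j\psi_j^\top$. Likewise, the span of the $Dq_w(y)$ contains each $\psi_j\phi_j^\top$.

The first algebra in (N1) therefore contains every $\phi_j\phi_j^\top$. The second contains every $\langle\phi_j,\phi_l\rangle\psi_j\psi_l^\top$. Multiplying along paths in the connected graph gives all $\phi_j\phi_l^\top$ and all $\psi_j\psi_l^\top$. These span the two matrix algebras, by Property 1.

**Step four: Verification of (N2).** We first record a fact about a single $w\in\Omega$. Suppose subspaces $U_i\subset V_i$, not both zero, satisfy

$$
p_w(U_2)-p_w(0)\subset U_1,\qquad q_w(U_1)-q_w(0)\subset U_2. \tag{13}
$$

Then $U_i=V_i$. Indeed, apply Lemma 4 to (12) modulo these subspaces. It shows that $\phi_j\in U_1$ whenever $\psi_j\not\perp U_2$, and that $\psi_j\in U_2$ whenever $\phi_j\not\perp U_1$. Hence $\phi_j\in U_1$ and $\psi_j\in U_2$ for some $j$. This property passes along the edges of the graph, so it holds for all $j$.

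Now take $w,w',W_1,W_2$ as in (N2). The projections of $W_1,W_2$ to either factor contain the corresponding vectors $g_i$ and satisfy (13). They are therefore onto. It follows that all the affine functions

$$
(y,y')\mapsto\xi_j(w)+\langle\psi_j,y\rangle,\qquad
(y,y')\mapsto\xi_l(w')+\langle\psi_l,y'\rangle
$$

are nonconstant on $W_2$.

By Step two, some $|\xi_j(w)|$ differs from all the other absolute values of the constant terms. Group the affine functions that agree up to sign, and apply Lemma 4 modulo $W_1$. This gives $(\phi_j,0)\in W_1$.

The subspaces $\{y:(y,0)\in W_i\}$ thus satisfy (13) and are not both zero, so they equal $V_i$. Since the projections to the second factor are onto, $W_i=V_i\times V_i$.

**Step five: Verification of (N3).** With positive weights, Property 1 makes $R$ coercive with positive definite Hessian. The assumption on the masks gives $\dim Z_i\ge2$. We prove the spanning condition for block 2. The proof for block 1 is identical.

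Let $g_2(w)\ne0$, and let $\Sigma$ be a small piece through $0$ of the hypersurface $\{b\in V_2:E(w,b)=E(w,0)\}$. Suppose $\zeta\in Z_2$ is orthogonal to $\nabla_2R(w+b)$ for all $b\in\Sigma$. We must show that $\zeta=0$.

Put $\ell_j(b)=\xi_j(w)+\langle\psi_j,b\rangle$. Let $\tilde Y$ be the complex Zariski closure of the points $(b,r)$ with $b\in\Sigma$ and $r_j=\sqrt{\epsilon^2+\ell_j(b)^2}$. Extend the inner product to a complex bilinear form $b\cdot b'$. On $\tilde Y$ we have

$$
r_j^2=\epsilon^2+\ell_j(b)^2,\qquad
\tfrac12\,b\cdot b+\sum_j\nu_jr_j=R(w), \tag{14}
$$

and

$$
\sum_j\nu_j\langle k_j,\zeta\rangle\,\ell_j(b)\prod_{l\ne j}r_l=0. \tag{15}
$$

The projection $(b,r)\mapsto b$ is finite, so its image $Y$ is Zariski closed. It contains $\Sigma$. By (14), its points satisfy $|b\cdot b|\le C(1+\|b\|)$. Thus $Y$ has codimension one and contains the zero set of a nonconstant polynomial $Q$.

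Every nonzero zero of the leading form of $Q$ is a limiting direction of $\{Q=0\}$ at infinity. It therefore satisfies $b\cdot b=0$ and cannot be real. Consequently, $Q$ is nonconstant on every complex affine line with a real direction.

Fix $j$, and let $H=\{\ell_j=\mathrm i\epsilon\}$. This hyperplane contains such lines, so $H\cap\{Q=0\}$ is a nonempty hypersurface in $H$. By Property 2, each set $H\cap\{\ell_l=\pm\mathrm i\epsilon\}$ with $l\ne j$ is a hyperplane in $H$. It contains a line with a real direction, because $\dim V_2\ge3$. Hence it is not a component of $H\cap\{Q=0\}$.

There is therefore a point of $Y\cap H$ outside all these hyperplanes. At a point of $\tilde Y$ above it, $r_j=0$ and $r_l\ne0$ for $l\ne j$. Equation (15) gives $\langle k_j,\zeta\rangle=0$. This holds for every $j$, so $\zeta=0$ by Property 1. $\square$

**Remark 2.** We have not verified the assumptions for the deep, piecewise smooth feature extractor of [1], and we start from the zero-filled images rather than from an initialization network. For under-sampled data, Theorem 2 leaves undecided the descent maps that violate (3). We also do not know whether the theorems hold with positive step sizes only.
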